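# A Short Proof of the Guarantees for Distributed Novel Word Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Rohban, Ishwar and Saligrama (2014) showed that the novel words of a separable topic model can be detected from a distributed corpus by counting how often each word maximizes a random projection. We give a short, self-contained proof of their main theorem that never estimates the solid angle of an individual word. A small translation of each normal cone yields directions on which the noisy vote is exactly correct. The cones fill the space, so almost no votes remain for the non-novel words. The proof also improves the theorem: the factor $W^2$ in the number of documents becomes $K^2$, and the number of projections becomes linear, rather than quadratic, in the inverse of the smallest solid angle.

## 1 Introduction

When a corpus is spread over many servers, its topics should be learned without moving the documents. Ding et al. (2014) achieve this for *separable* models, in which every topic has a *novel* word that occurs in no other topic. Their main result (their Theorem 2) states that a scheme called Alg.-Value detects the novel words from polynomially many documents and projections. The goal of this paper is a simpler proof of that result, for the same algorithm and under the same assumptions.

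The corpus has $M$ documents, $W$ vocabulary words and $K$ topics. Each word is represented by a row of a normalized co-occurrence matrix, and the novel words are the vertices of the convex hull of these rows. The algorithm projects the empirical rows on $P$ Gaussian directions and gives votes to the words that come out on top. Sampling noise can turn a non-novel word into a vertex, and the difficulty is to show that such words collect few votes.

Our proof rests on two observations. First, each vertex has a separating unit vector. Translating its normal cone slightly along this vector creates a margin against all competitors at once, and barely changes the Gaussian measure of the cone. Second, the measures of the $K$ cones sum to one, so lower bounds for the $K$ topics already give an upper bound for every non-novel word. Beyond elementary facts, the only result we import is McDiarmid's inequality.

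### 1.1 Related Work

Provable algorithms for separable topic models were given by Arora et al. (2012, 2013) and Ding et al. (2013a). The bound studied here was announced without proof by Ding et al. (2013b), and Ding et al. (2014) defer the proof to a supplement. The method was developed further by Ding et al. (2015a,b). That supplement was not available to us, so our point of comparison is the later proof in Ding et al. (2015a, Appendix D).

That proof shows that every empirical solid angle converges to its limit. It treats novel and non-novel rows separately, and bounds the error through the angles between true and empirical differences of rows. It asks for entrywise accuracy proportional to $W^{-3/2}$, which puts a factor $W^3$ in the sample size. Our proof needs no angles between pairs of rows, no two-sided estimates and no perturbation analysis for non-novel words.

Several ingredients are borrowed. The geometric picture and the separation constants $\rho,\zeta$ are due to Ding et al. (2014), and we reprove what we need of them. Damle and Sun (2014) analyze random projections of noiseless data. They note that the solid angles sum to one, and obtain a number of projections of the same order as ours. The Euclidean-norm use of McDiarmid's inequality follows Hsu et al. (2012, Proposition 19). Shifting a random linear objective is a familiar device in online learning (Kalai and Vempala, 2005), and translated optimality cones appear in smoothed analysis (Friedlander, 2026). Our contribution is to combine translation with the sum-to-one identity, in place of the convergence analysis of solid angles.

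Section 2 develops the geometry and Section 3 recalls the algorithms. Section 4 states the guarantees, which are proved in the supplementary section at the end.

## 2 Topic Geometry and Normal Cones

We write $\mathbf A_i$ for row $i$ of a matrix $\mathbf A$, and $\|\cdot\|$ for the Euclidean norm. The topic matrix $\boldsymbol\beta$ is $W\times K$ and column-stochastic. Let $\mathcal C_k$ be the set of words that occur in topic $k$ and no other. We take $K\ge2$, since for $K=1$ every word is novel.

Documents are independent. Document $m$ draws topic weights $\boldsymbol\theta_m$ from a prior with mean $\mathbf a$ and second moment $\mathbf R=\mathbb E\,\boldsymbol\theta_m\boldsymbol\theta_m^\top$, and then draws $N\ge2$ i.i.d. words from $\boldsymbol\beta\boldsymbol\theta_m$. Put $\mathbf p=\boldsymbol\beta\mathbf a$ and $\mathbf Q=\boldsymbol\beta\mathbf R\boldsymbol\beta^\top$. As in the source, $\mathbf a$ and $\mathbf p$ have positive entries, and

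$$
\boldsymbol\beta'=\operatorname{diag}(\mathbf p)^{-1}\boldsymbol\beta\operatorname{diag}(\mathbf a),\qquad
\mathbf R'=\operatorname{diag}(\mathbf a)^{-1}\mathbf R\operatorname{diag}(\mathbf a)^{-1},\qquad
\mathbf E=\boldsymbol\beta'\mathbf R'\boldsymbol\beta'^\top .
$$

The matrix $\boldsymbol\beta'$ is row-stochastic, and $\beta'_{ik}=1$ exactly when $i\in\mathcal C_k$. The matrix $\mathbf R'$ is positive semidefinite. The matrix $\mathbf E$ is symmetric and nonnegative, with

$$
E_{ij}=\frac{Q_{ij}}{p_ip_j},\qquad \sum_jE_{ij}p_j=1. \tag{1}
$$

We assume throughout that $\boldsymbol\beta$ is **separable**, meaning that no $\mathcal C_k$ is empty. We also assume that $\mathbf R'$ is **$\gamma$-simplicial**, meaning that each row is at distance at least $\gamma>0$ from the convex hull of the others. With $\lambda_\vee$ the largest eigenvalue of $\mathbf R'$, set

$$
\eta=\min_ip_i,\qquad \rho=\gamma\min_{\beta'_{jk}\ne1}(1-\beta'_{jk}),\qquad \zeta=\rho^2/\lambda_\vee ,
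$$

$$
D_{ij}=E_{ii}+E_{jj}-2E_{ij}=(\boldsymbol\beta'_i-\boldsymbol\beta'_j)\mathbf R'(\boldsymbol\beta'_i-\boldsymbol\beta'_j)^\top .
$$

If $i,j\in\mathcal C_k$, then $\mathbf E_i=\mathbf E_j$ and $D_{ij}=0$. A single vector separates these words from all the others.

**Lemma 1.** *For each topic $k$ there is a unit vector $\mathbf v_k\in\mathbb R^W$ such that, for all $i\in\mathcal C_k$ and $j\notin\mathcal C_k$,*
$$(\mathbf E_i-\mathbf E_j)\mathbf v_k\ge\rho\qquad\text{and}\qquad D_{ij}\ge\zeta .$$

*Proof.* For such $i,j$ and any $\mathbf z\in\mathbb R^K$,
$$
(\boldsymbol\beta'_i-\boldsymbol\beta'_j)\mathbf z=\sum_{l\ne k}\beta'_{jl}(z_k-z_l). \tag{2}
$$
Let $\mathbf u$ be the unit vector pointing to $\mathbf R'_k$ from the nearest point of the convex hull of the other rows. Then $(\mathbf R'_k-\mathbf R'_l)\mathbf u\ge\gamma$ for $l\ne k$, so (2) gives
$$
(\boldsymbol\beta'_i-\boldsymbol\beta'_j)\mathbf R'\mathbf u\ge\gamma(1-\beta'_{jk})\ge\rho .
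$$
Form $\mathbf v_k$ by placing each $u_l$ on one novel word of topic $l$, with zeros elsewhere. Then $\boldsymbol\beta'^\top\mathbf v_k=\mathbf u$, and the last display is the first claim. By Cauchy–Schwarz for the form $\mathbf R'$, the same display gives $\rho^2\le D_{ij}\,\mathbf u^\top\mathbf R'\mathbf u\le D_{ij}\lambda_\vee$. □

**Definition 1** (Ding et al., 2014). *Let $\mathbf d\sim\mathcal N(\mathbf 0,\mathbf I_W)$. The solid angle $q_i$ of word $i$ is the probability that $\mathbf E_i\mathbf d>\mathbf E_j\mathbf d$ for all $j$ with $\mathbf E_j\ne\mathbf E_i$. The smallest positive solid angle is denoted $q_\wedge$.*

We work with one open normal cone per topic:
$$
A_k=\{\mathbf d:\ \mathbf E_i\mathbf d>\mathbf E_j\mathbf d\ \text{ for all } i\in\mathcal C_k,\ j\notin\mathcal C_k\},\qquad \omega_k=\Pr(\mathbf d\in A_k).
$$

**Lemma 2.** *We have $\sum_k\omega_k=1$ and $q_\wedge=\min_k\omega_k$.*

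*Proof.* The cones are disjoint. Put $\mathbf z=\mathbf R'\boldsymbol\beta'^\top\mathbf d$, so that $z_k=\mathbf E_i\mathbf d$ for $i\in\mathcal C_k$. These $K$ rows are distinct by Lemma 1, so almost surely $\mathbf z$ has a unique largest coordinate $z_k$. Then $\mathbf d\in A_k$ by (2). Hence $\sum_k\omega_k=1$, and non-novel words have solid angle zero. For $i\in\mathcal C_k$, Lemma 1 gives $q_i=\omega_k$. This is positive because the open set $A_k$ contains $\mathbf v_k$. □

## 3 Distributed Detection by Voting

We recall the two schemes of Ding et al. (2014). Split each document into two halves, with word-frequency vectors $\mathbf x_m$ and $\mathbf x'_m$. Given $\boldsymbol\theta_m$, these are independent probability vectors with mean $\boldsymbol\beta\boldsymbol\theta_m$. From $n$ documents, form
$$
\hat{\mathbf p}=\frac1n\sum_m\mathbf x_m,\qquad
\hat{\mathbf p}'=\frac1n\sum_m\mathbf x'_m,\qquad
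\widehat{\mathbf Q}=\frac1n\sum_m\mathbf x'_m\mathbf x_m^\top,\qquad
\widehat E_{ij}=\frac{\widehat Q_{ij}}{\hat p'_i\hat p_j},
$$
with any convention for zero denominators. This $\widehat{\mathbf E}$ is the matrix $n\widetilde{\mathbf X}'\widetilde{\mathbf X}^\top$ of the source. The competitors of word $i$ are
$$
\hat J_i=\{j:\widehat E_{ii}+\widehat E_{jj}-2\widehat E_{ij}\ge\zeta/2\}.
$$

**Voting.** A *round* draws a fresh direction $\mathbf d\sim\mathcal N(\mathbf 0,\mathbf I_W)$. Word $i$ receives a vote if
$$
\widehat{\mathbf E}_i\mathbf d>\widehat{\mathbf E}_j\mathbf d\quad\text{for all }j\in\hat J_i. \tag{3}
$$
The source's pseudocode uses a shortcut. It gives a vote to a maximizer $i^*$ of $\widehat{\mathbf E}_i\mathbf d$ and tests (3) only for words outside $\hat J_{i^*}$, which may count $i^*$ twice. Our proof covers both versions, with ties broken by any fixed rule.

**Selection.** The fusion center scans the words in decreasing order of votes. It keeps word $i$ if all previously kept words lie in $\hat J_i$, and it stops once $K$ words are kept.

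### 3.1 Index passing (Alg.-Index)

Each of $L$ servers forms $\widehat{\mathbf E}$ from its own $H$ documents and runs one round. The center performs the selection with a matrix formed from its own $H_0$ documents. The source takes $H_0=H$.

### 3.2 Projection value passing (Alg.-Value)

One matrix $\widehat{\mathbf E}$, based on all $M=HL$ documents, is used for $P$ rounds and for the selection. The center obtains $\widehat{\mathbf E}\mathbf d$ by adding the servers' partial projections.

## 4 Theoretical Analysis

We say that a scheme *succeeds* if every novel word has more votes than every non-novel word, and the output consists of one word $i_k\in\mathcal C_k$ for each $k$, with $\mathcal C_k$ equal to the complement of $\hat J_{i_k}$. Success therefore identifies all novel words of all topics. Let $c=2^{23}$, a constant we have not optimized, and let
$$
\Lambda=\frac1{\eta^4}\max\left\{\frac1{\zeta^2},\ \frac{K^2\log(2W/q_\wedge)}{\rho^2q_\wedge^2}\right\}.
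$$
We number the theorems as in the source. The second is the main result.

**Theorem 1.** *Suppose $\boldsymbol\beta$ is separable, $\mathbf R'$ is $\gamma$-simplicial, and $0<\delta<1$. Alg.-Index succeeds with probability at least $1-\delta$ if*
$$
H\ge c\Lambda\log\frac{48K}{q_\wedge},\qquad L\ge\frac{16\log(2K/\delta)}{q_\wedge},\qquad H_0\ge\frac{c\log(6/\delta)}{\zeta^2\eta^4}.
$$
*In particular, with $H_0=H$ it is consistent as $H,L\to\infty$.*

**Theorem 2.** *Suppose $\boldsymbol\beta$ is separable, $\mathbf R'$ is $\gamma$-simplicial, and $0<\delta<1$. Alg.-Value succeeds with probability at least $1-\delta$ if*
$$
M\ge c\Lambda\log\frac6\delta,\qquad P\ge\frac{16\log(2K/\delta)}{q_\wedge}.
$$
*In particular, it is consistent as $M,P\to\infty$.*

Votes depend only on $\mathbf d/\|\mathbf d\|$, so both theorems also hold for any rotation-invariant law of directions with no atom at the origin.

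**The original Theorem 2 follows in full.** With $\phi=\min_{k,l}a_ka_l/R_{kl}$, its hypotheses are
$$
M\ge\max\left\{c_1\frac{\log(3W/\delta)}{\zeta^2\phi^2\eta^4},\ c_2\frac{W^2\log(2W/q_\wedge)\log(3W/\delta)}{\rho^2q_\wedge^2\phi^2\eta^4}\right\},\qquad P\ge c_3\frac{\log(3W/\delta)}{q_\wedge^2},
$$
for some absolute constants $c_1,c_2,c_3$. Summing $\phi R_{kl}\le a_ka_l$ over $k,l$ gives $\phi\le1$. Also $2\le K\le W$ and $q_\wedge\le1$. So these hypotheses imply ours when $c_1=c_2=c$ and $c_3=16$.

**The original Theorem 1 needs a correction.** Its conditions on $H$ and $L$ likewise imply our first two conditions, for suitable absolute constants. However, it lets $H_0=H$ be independent of $\delta$, and this cannot suffice.

To see this, take $W=K=2$, $\boldsymbol\beta=\mathbf I$, a uniform prior and any fixed $H\ge2$. With a positive probability that does not depend on $L$, the center's first document has $(\mathbf x',\mathbf x)=(\mathbf e_1,\mathbf e_2)$ and all its other documents have $(\mathbf e_2,\mathbf e_1)$. Its matrix then has zero diagonal, both sets $\hat J_i$ are empty, and only one word can be kept. Our condition on $H_0$ repairs this. Alg.-Value is not affected.

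## Supplementary Section: Proofs

### A Accuracy of the co-occurrence matrix

Call $\widehat{\mathbf E}$ *$\epsilon$-accurate* if $\|\widehat{\mathbf E}_i-\mathbf E_i\|\le\epsilon$ for every $i$. We use the following inequality of McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr(f>\mathbb Ef+t)\le e^{-2t^2/(nb^2)}$ for all $t>0$.

**Lemma 3.** *Let $0<\epsilon\le\zeta$ and $0<\delta<1$. If $\widehat{\mathbf E}$ is formed from $n\ge2^{10}\log(3/\delta)/(\epsilon^2\eta^4)$ documents, then it is $\epsilon$-accurate with probability at least $1-\delta$.*

*Proof.* Let $f$ be the distance between an average of $n$ i.i.d. probability vectors and its mean. Then $\mathbb Ef^2\le1/n$, and changing one vector changes $f$ by at most $\sqrt2/n$. So with probability at least $1-\delta/3$,
$$
f\le\frac{1+\sqrt{\log(3/\delta)}}{\sqrt n}\le\tau:=\frac{\epsilon\eta^2}{16}.
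$$
Apply this to $\hat{\mathbf p}$, $\hat{\mathbf p}'$ and $\widehat{\mathbf Q}$, viewing the last as a vector of length $W^2$. With probability at least $1-\delta$, they are within $\tau$ of their means $\mathbf p$, $\mathbf p$ and $\mathbf Q$.

By (1) and symmetry, $E_{ij}p_i\le1$ for all $i,j$. Lemma 1 then gives $\zeta\le2\max_iE_{ii}\le2/\eta$. Hence $\tau\le\eta/8$, and both $\hat p_i$ and $\hat p'_i$ lie in $[p_i/2,2p_i]$. Now
$$
\hat p'_i\hat p_j(\widehat E_{ij}-E_{ij})=(\widehat Q_{ij}-Q_{ij})+E_{ij}p_j\,(p_i-\hat p'_i)+E_{ij}\hat p'_i\,(p_j-\hat p_j).
$$
As vectors indexed by $j$, the three terms have norms at most $\tau$, $\tau$ and $2\tau$, because $\sum_jE_{ij}p_j=1$ and $E_{ij}\hat p'_i\le2$. Since $\hat p'_i\hat p_j\ge\eta^2/4$, we get $\|\widehat{\mathbf E}_i-\mathbf E_i\|\le16\tau/\eta^2=\epsilon$. □

If $\widehat{\mathbf E}$ is $(\zeta/9)$-accurate, the statistic that defines $\hat J_i$ is within $4\zeta/9<\zeta/2$ of $D_{ij}$. By Lemma 1, for every topic $k$,
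$$
\hat J_i=\{j:j\notin\mathcal C_k\}\ \text{ for } i\in\mathcal C_k,\qquad \hat J_j\supseteq\mathcal C_k\ \text{ for } j\notin\mathcal C_k. \tag{4}
$$

### B Translating the cones and counting votes

Say that topic $k$ *wins* a round if the set of words that receive votes is exactly $\mathcal C_k$. Put
$$
\alpha=\frac{q_\wedge}{16K},\qquad \epsilon_0=\min\left\{\frac\zeta9,\ \frac{\alpha\rho}{\sqrt{8\log(4W/\alpha)}}\right\}.
$$

**Lemma 4.** *For a fixed $\epsilon_0$-accurate matrix $\widehat{\mathbf E}$, topic $k$ wins a round with probability at least $\omega_k-\alpha$.*

*Proof.* Consider the two events
$$
\mathbf d-\alpha\mathbf v_k\in A_k\qquad\text{and}\qquad \max_j|(\widehat{\mathbf E}_j-\mathbf E_j)\mathbf d|\le\alpha\rho/2 .
$$
The laws of $\mathbf d$ and $\mathbf d-\alpha\mathbf v_k$ are at total variation distance $\Pr(|\mathcal N(0,1)|\le\alpha/2)\le\alpha/2$. So the first event has probability at least $\omega_k-\alpha/2$. By the Gaussian tail bound, the second fails with probability at most $2We^{-\alpha^2\rho^2/(8\epsilon_0^2)}\le\alpha/2$.

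Suppose both hold, and let $i\in\mathcal C_k$ and $j\notin\mathcal C_k$. The first event and Lemma 1 give $(\mathbf E_i-\mathbf E_j)\mathbf d>\alpha\rho$. The second then gives $\widehat{\mathbf E}_i\mathbf d>\widehat{\mathbf E}_j\mathbf d$. By (4), the words that pass test (3) are exactly those of $\mathcal C_k$. The shortcut gives the same set, since $i^*\in\mathcal C_k$ and the words it tests are those of $\mathcal C_k$. □

**Lemma 5.** *Consider $T\ge16\log(2K/\delta)/q_\wedge$ i.i.d. rounds in which each topic $k$ wins with probability $\pi_k\ge\omega_k-2\alpha$. With probability at least $1-\delta/2$, every novel word has more votes than every non-novel word.*

*Proof.* By Lemma 2, $\pi_k\ge7q_\wedge/8$, and a round has no winner with probability
$$
\pi_0=1-\sum_{k=1}^K\pi_k\le2K\alpha=q_\wedge/8 .
$$
Let $T_k$ count the rounds won by topic $k$, and let $T_0$ count the rounds with no winner. A word in $\mathcal C_k$ has at least $T_k$ votes, and a non-novel word has at most $2T_0$. By Markov's inequality,
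$$
\Pr(T_k\le2T_0)\le\mathbb E\,2^{2T_0-T_k}=(1+3\pi_0-\pi_k/2)^T\le e^{-Tq_\wedge/16}\le\frac{\delta}{2K}.
$$
A union bound over $k$ completes the proof. □

### C Proofs of the theorems

A scheme succeeds whenever the conclusion of Lemma 5 holds and the center's matrix satisfies (4). Indeed, the scan meets all novel words before any other word. By (4), it keeps the first word of each $\mathcal C_k$ and rejects the rest, and it stops once all $K$ topics are represented.

Next, $W\ge K\ge2$ and $q_\wedge\le1/2$ give $4W/\alpha=64KW/q_\wedge\le(2W/q_\wedge)^3$. Therefore
$$
\frac{2^{10}}{\epsilon_0^2\eta^4}\le\frac{2^{10}}{\eta^4}\max\left\{\frac{81}{\zeta^2},\ \frac{3\cdot2^{11}K^2\log(2W/q_\wedge)}{\rho^2q_\wedge^2}\right\}\le c\Lambda. \tag{5}
$$

*Proof of Theorem 1.* Since $48K/q_\wedge=3/\alpha$, Lemma 3 and (5) show that each server's matrix is $\epsilon_0$-accurate with probability at least $1-\alpha$. By Lemma 4, topic $k$ wins that server's round with probability at least $(1-\alpha)(\omega_k-\alpha)\ge\omega_k-2\alpha$. The servers' rounds are i.i.d., so Lemma 5 applies with $T=L$. By Lemma 3 with $\epsilon=\zeta/9$, the center's matrix satisfies (4) with probability at least $1-\delta/2$. The total failure probability is at most $\delta$. □

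*Proof of Theorem 2.* By Lemma 3 and (5), $\widehat{\mathbf E}$ is $\epsilon_0$-accurate with probability at least $1-\delta/2$. Condition on any corpus for which this holds. Then (4) holds and the $P$ rounds are i.i.d. By Lemmas 4 and 5, the scheme succeeds with conditional probability at least $1-\delta/2$. The total failure probability is at most $\delta$. □
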